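# INFORMATION, MODEL ORDER AND THE SIZE OF A KALMAN FILTER BANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The representation of an infinite set of linear systems by a finite bank of models is studied in Baram's information distance. The set consists of all stable, scalar, stationary Gaussian systems of order $n\ge2$ with unit innovation variance and output variance at most $V$. Let $m=\lfloor n/2\rfloor$. For fixed accuracy and large $V$, the least number of models of order $r\ge n$ that represent the set is $\min(r,\log V)^mV^{\gamma(r)}$, with an explicit exponent $\gamma(r)$, up to factors independent of $r$ and $V$. A bank drawn from the set itself thus needs at least of order $V^{m/2}$ members, while of order $(\log V)^m$ suffice if the members have higher order. For a fixed number $N$ of models of unrestricted order, the best worst-case distance is $\frac12\mu_m(N)\log V+O(1)$, where $\mu_m(N)$ is a constant from the theory of covering designs. For fourth-order systems and $N=q^2+q+1$, $q\ge2$, this constant is at least $(q+1)/N$, with equality exactly when a projective plane of order $q$ exists.

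## CHAPTER I

## INTRODUCTION

A common way to identify a dynamic system is to run a finite bank of Kalman filters and keep the one whose residuals are most likely. The true system is seldom in the bank. Baram [1976] showed that the procedure then selects the member nearest to the true system in an information distance. A bank is therefore as good as the largest distance from a possible system to its nearest member.

Baram also considered how to design the bank. In his section 5.4.2 a set of systems is represented by one of its own members, chosen by a minimax rule. He then proposed dividing the set into pieces and representing each piece in the same way. This raises several questions. How many models are needed? Is anything lost by taking them from the set they represent? If a larger state is allowed in each filter, how many fewer filters will do?

We answer these questions for scalar systems of any fixed order whose poles may approach the unit circle. Much is lost by keeping to the set. A model of the true order can cancel a sharp resonance only if it has almost exactly the right frequency. A model of higher order can suppress a whole band, at a cost proportional to the width of the band times the logarithm of the suppression. With several resonances, one member of the bank must suppress all of them together, and the design of the bank becomes a combinatorial problem.

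### 1.1 Historical Review

Banks of Kalman filters go back to Magill [1965]. Their limiting behaviour when the true system is absent was established by Baram [1976] and Baram and Sandell [1978]. Chatzikiriakos and Iannelli [2026] give finite-sample bounds for a given bank and a fully observed state.

Methods for placing the models were developed by Sheldon and Maybeck [1993] and by Li, Zhao and Li [2005]. Fekri, Athans and Pascoal [2006] use Baram's distance for this purpose, and Anderson et al. [2000] construct finite coverings for adaptive control. The same distance, under the names of Itakura and Saito, is used to design speech codebooks (Buzo et al. [1980]). A bank of one member is a minimax robust predictor (Hosoya [1978]). We know of no earlier determination of the necessary size of a bank in terms of the order of its members.

The metric entropy of sets of linear systems was studied by Zames [1979], and more recently by Hutter, Allard and Bölcskei [2022] for exponentially decaying impulse responses in the $H^\infty$ norm. Kullback–Leibler coverings, whose centres may lie outside the set covered, are used by Yang and Barron [1999] and Compton et al. [2026]. Predictors outside the model class are also central to Hazan, Singh and Zhang [2017] and Ran-Milo, Assos and Hazan [2026]. Those authors count filters whose outputs are combined with learned coefficients. Here one fixed filter must do the whole job.

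Three of our tools have classical sources. The cost of suppressing a band is Jensen's formula, known in control as Bode's integral. Lemma 3.3 is an estimate of Cartan–Zolotarev type (compare Gonchar [1969]), in a form suited to an information constraint. The constants $\mu_m(N)$ and their connection with projective planes belong to the work of Mills [1979] and Füredi [1981], [1990]. Their appearance in filtering is what is new here.

### 1.2 Organization and Results

Chapter 2 defines the model set $M_n(V)$ of scalar systems, the distance, and the radius of a bank. Chapter 3 shows that a good bank must contain a deep notch at any $m$ given frequencies, and bounds the width of such a notch.

Chapter 4 treats banks of given size $N$. With unrestricted orders the least radius is $\frac12\mu_m(N)\log V$, up to an error independent of $V$ (Theorem 4.1). If the order is also fixed, the bank is no better than a single white-noise model, again up to an error independent of $V$ (Theorem 4.2).

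Chapter 5 treats banks of given radius. For large $V$ it determines the least size, within constant factors, for every order at once (Theorem 5.1). It follows that the least total number of filter states is of order $(\log V)^{m+1}$.

Chapter 6 shows that the restriction to one output is essential and lists open problems.

## CHAPTER II

## PRELIMINARIES: MODELS, DISTANCES AND BANKS

This chapter fixes the notation and recalls the facts used later. We write $\zeta=e^{i\omega}$ and $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. The Lebesgue measure of a set $E$ is $|E|$, and $x^-=\max(-x,0)$. Polynomials are evaluated at $\zeta$ unless another argument is shown.

### 2.1 Models and Information Distance

A *model of order* $r\ge1$ is a triple $s=(A_s,B_s,\Sigma_s)$. Here $\Sigma_s>0$, and $A_s,B_s$ are real monic polynomials of degree $r$ with all roots in the open unit disc. Common roots are allowed, so order $r$ includes all lower orders. The model describes a zero-mean stationary Gaussian sequence with spectrum and inverse spectrum

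$$f_s=\Sigma_s|B_s/A_s|^2,\qquad g_s=1/f_s .$$

Every stable state space model with $r$ states, one output and positive measurement noise variance has this form. The steady-state Kalman filter produces its residuals through the filter $A_s/B_s$, and $\Sigma_s$ is the innovation variance.

When $t$ is the true system, the residuals of $s$ have variance $\Gamma_s^t=\langle f_t|A_s/B_s|^2\rangle$. Baram's distance from $t$ to $s$ is

$$d(t;s)=\tfrac12(L_s^t-L_t^t),\qquad L_s^t=\log\Sigma_s+\Gamma_s^t/\Sigma_s. \tag{2.1}$$

Throughout, $n\ge2$ is fixed, $m=\lfloor n/2\rfloor$ and $\nu=n-2m\in\{0,1\}$. The set to be represented is

$$M_n(V)=\{t \text{ of order } n:\ \Sigma_t=1,\ \langle f_t\rangle\le V\}.$$

Thus $V$ bounds the factor by which optimal prediction reduces the variance. No stability margin is imposed.

For $|a|\le1$ we have $\langle\log|\zeta-a|\rangle=0$. Hence $\langle\log g_s\rangle=-\log\Sigma_s$, and for $t\in M_n(V)$

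$$2d(t;s)=\langle f_tg_s\rangle-1-\langle\log g_s\rangle. \tag{2.2}$$

The *cost* of $s$ is twice its distance from unit white noise:

$$c_s=\langle g_s-1-\log g_s\rangle .$$

The integrand is nonnegative, and $\langle(\log g_s)^-\rangle\le c_s+1$.

### 2.2 Banks

A *bank* is a finite set $\mathcal B$ of models. Its *radius* is

$$\sup_{t\in M_n(V)}\ \min_{s\in\mathcal B}d(t;s).$$

By Lemma 5.1 of Baram [1976], maximum likelihood eventually discards, almost surely, every member that is not nearest to the true system. So the radius is the worst limiting distance of the identified model.

Let $R_N(V)$ be the infimum of the radii of banks with at most $N$ members of any orders. Let $N_\varepsilon(V,r)$ be the least size of a bank of order-$r$ models with radius at most $\varepsilon$.

These quantities also have a meaning for prediction. For $t\in M_n(V)$, (2.1) gives $2d(t;s)\ge\log\Gamma_s^t$. Conversely, if $\Gamma_s^t\le e^{2\varepsilon}$, then resetting $\Sigma_s$ to $e^{2\varepsilon}$ gives $d(t;s)\le\varepsilon$. Hence $e^{2R_N(V)}$ is the best guaranteed ratio between the mean square error of the best of $N$ such filters and that of the true Kalman filter.

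### 2.3 Three Elementary Facts

Let $\|\theta\|$ be the distance from $\theta$ to $2\pi\mathbb Z$. If $a=|a|e^{i\phi}$ and $|a|\le1$, then

$$|\zeta-a|\ge\|\omega-\phi\|/\pi. \tag{2.3}$$

The Poisson kernel is $P_\rho(\omega)=(1-\rho^2)/|\zeta-\rho|^2$ for $0\le\rho<1$. It has mean one and maximum $(1+\rho)/(1-\rho)$, and it is an approximate identity as $\rho\to1$.

By the Fejér–Riesz theorem, a strictly positive even trigonometric polynomial of degree at most $r$ is a positive multiple of $|B|^2$, where $B$ is real, monic, of degree $r$, and has its roots in the open disc.

## CHAPTER III

## SPECTRAL LINES AND NOTCHES

In this chapter we derive the constraints on which the lower bounds rest. We assume $V\ge m+2$ and put

$$p=\frac{V-1}{m+1},\qquad\text{so that}\qquad p\ge\frac V{m+2}\ge1 .$$

### 3.1 Lightly Damped Oscillators

**Lemma 3.1**

Let a bank have radius at most $R$. For any $\omega_1,\dots,\omega_m\in[0,\pi]$, some member $s$ satisfies

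$$c_s+p\Big[\sum_{j=1}^m g_s(\omega_j)+\nu g_s(0)\Big]\le2R. \tag{3.1}$$

**Proof**

Consider $m$ oscillators, together with one real mode if $n$ is odd, observed in white noise:

$$h_\rho(\omega)=1+\frac p2\sum_{j=1}^m\big[P_\rho(\omega-\omega_j)+P_\rho(\omega+\omega_j)\big]+\nu pP_\rho(\omega).$$

Let $A$ be monic with roots $\rho e^{\pm i\omega_j}$, and also $\rho$ if $\nu=1$. Then $h_\rho|A|^2$ is a positive even trigonometric polynomial of degree at most $n$. So $h_\rho$ is the spectrum of a model of order $n$, with innovation variance $\Sigma_\rho=\exp\langle\log h_\rho\rangle\ge1$. Since $\langle h_\rho\rangle\le V$, the spectrum $h_\rho/\Sigma_\rho$ belongs to some $t_\rho\in M_n(V)$.

As $\rho\to1$, $\log h_\rho\to0$ almost everywhere. These functions are bounded in $L^2$, because $0\le\log h_\rho\le\sqrt{h_\rho}$. Hence $\Sigma_\rho\to1$. Each $g_s$ is continuous and even, so by (2.2) the quantity $2d(t_\rho;s)$ tends to the left side of (3.1). The bank is finite, so the minimum over $s$ passes to the limit. ■

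### 3.2 The Width of a Notch

**Lemma 3.2**

For a model $s$ of order $r$ and every $\omega$,

$$-\log g_s(\omega)\le3r(c_s+1)+2\sum_{a}\log\Big(1+\frac1{r|\zeta-a|}\Big), \tag{3.2}$$

where the sum is over the roots of $A_s$, with multiplicity.

**Proof**

The function $u(z)=\log\big(\Sigma_s^{-1}|A_s(z)/B_s(z)|^2\big)$ is harmonic on a neighbourhood of $|z|\ge1$, including infinity. It equals $\log g_s$ on the circle. Put $\varrho=1+1/r$. Then $u(\varrho\zeta)$ is the average of $\log g_s$ against a Poisson kernel bounded by $2r+1$, so

$$u(\varrho\zeta)\ge-3r(c_s+1).$$

For a root $b$ of $B_s$,

$$|\varrho\zeta-b|^2-|\zeta-b|^2=(\varrho-1)\big(\varrho+1-2\operatorname{Re}(\bar b\zeta)\big)\ge0 .$$

For a root $a$ of $A_s$, $|\varrho\zeta-a|\le|\zeta-a|+1/r$. Therefore

$$u(\varrho\zeta)\le\log g_s(\omega)+2\sum_a\log\Big(1+\frac1{r|\zeta-a|}\Big).$$

The two bounds on $u(\varrho\zeta)$ give (3.2). ■

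The roots of $B_s$ have dropped out. However they are placed, they cannot widen a notch beyond the following bound.

**Lemma 3.3**

Let $s$ have order $r$, and let $0<\beta<1$. Suppose that $A_s$ has exactly $k$ roots in the open disc of radius $2\beta$ about $e^{i\theta}$. Suppose also that $g_s\le\tau$ on a nonempty measurable set $E\subset[\theta-\beta,\theta+\beta]$. Let $C_1\ge3c_s+9+2/\beta$.

(a) If $k=0$, then $\log(1/\tau)\le C_1r$.

(b) If $|E|>0$, then

$$\log(1/\tau)\le C_1r+2k\log\Big(1+\frac1{r|E|}\Big).$$

**Proof**

For $\omega\in E$, each root outside the disc is at distance at least $\beta$ from $\zeta$. These roots contribute at most $2/\beta$ in total to the right side of (3.2). This proves (a).

For (b), average (3.2) over $E$. By (2.3), and since $\|\omega-\phi\|\le x$ on a subset of $E$ of measure at most $2x$, each root $a$ in the disc satisfies

$$\frac1{|E|}\int_E\log\Big(1+\frac1{r|\zeta-a|}\Big)d\omega\le\int_0^1\log\Big(1+\frac{2\pi}{r|E|y}\Big)dy\le\log\Big(1+\frac1{r|E|}\Big)+3 .$$

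The last step uses $\int_0^1\log(2\pi/y)\,dy<3$. Sum over the $k\le r$ roots. ■

## CHAPTER IV

## BANKS OF GIVEN SIZE

We now fix the number of models. The problem reduces to choosing $N$ sets of frequencies, as small as possible, such that any $m$ frequencies lie together in one of them.

### 4.1 Covering Constants

Call a family of subsets of $\{1,\dots,N\}$ *$m$-wise intersecting* if any $m$ of its members, not necessarily distinct, have a common element. Define

$$\mu_m(N)=\min_w\ \max_{1\le s\le N}\ \sum_{S\ni s}w_S , \tag{4.1}$$

where $w$ ranges over probability vectors on the subsets whose support is $m$-wise intersecting. There are finitely many supports, so the minimum is attained. Consider the following condition on measurable sets $E_1,\dots,E_N\subset[0,\pi]$.

(c4.1) Any $m$ points of $[0,\pi]$ lie together in some $E_s$.

**Lemma 4.1**

Under (c4.1), $\max_s|E_s|\ge\pi\mu_m(N)$. Equality is attained by sets that are unions of closed intervals from a division of $[0,\pi]$ into at most $N+1$ intervals.

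**Proof**

Let $\pi w_S$ be the measure of the set of $\omega$ for which $\{s:\omega\in E_s\}=S$. By (c4.1) the support of $w$ is $m$-wise intersecting, and $|E_s|=\pi\sum_{S\ni s}w_S$. This proves the inequality.

Conversely, take an optimal $w$. By Carathéodory's theorem in $\mathbb R^N$, its support can be reduced to at most $N+1$ sets without changing the sums in (4.1). Divide $[0,\pi]$ into closed intervals $J_S$ of lengths $\pi w_S$, and put $E_s=\bigcup_{S\ni s}J_S$. Any $m$ points lie in intervals whose labels have a common element, so (c4.1) holds. ■

### 4.2 The Least Radius

**Theorem 4.1**

There is a constant $C_n$ such that, for all $N\ge1$ and $V\ge m+2$,

$$\tfrac12\mu_m(N)\log V-C_n\ \le\ R_N(V)\ \le\ \tfrac12\mu_m(N)\log V+C_n\log(N+1).$$

**Proof**

Write $\mu=\mu_m(N)$.

*Lower bound.* Let a bank of $N$ models, with repetitions if necessary, have radius $R$. Put

$$y_s=2R-c_s,\qquad E_s=\{\omega\in[0,\pi]:\ p\,g_s(\omega)\le y_s\}.$$

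By Lemma 3.1 these sets satisfy (c4.1). So some $s$ has $\lambda=|E_s|/\pi\ge\mu>0$, and in particular $y_s>0$. Integrating $g_s-1-\log g_s$ over $E_s\cup(-E_s)$ gives

$$c_s\ge\lambda\big(\log(p/y_s)-1\big).$$

For $y>0$ and $0\le\lambda\le1$ we have $y-\lambda\log y\ge0$. Hence

$$2R=c_s+y_s\ge\lambda\log p-\lambda\ge\mu\log V-\log(m+2)-1 .$$

*Upper bound.* Take the optimal sets of Lemma 4.1, and let $F_s=E_s\cup(-E_s)\cup\{0,\pi\}$. Let $D_s(\omega)$ be the distance modulo $2\pi$ from $\omega$ to $F_s$, and put

$$g_s=V^{-1}+(D_s/\pi)^{2n}.$$

Let $t\in M_n(V)$. The polynomial $A_t$ has at most $m$ pairs of nonreal roots. By (c4.1) there is an $s$ such that every root of $A_t$ has an argument in $F_s$. By (2.3), $|A_t|\ge(D_s/\pi)^n$. Also $|B_t|\le2^n$. Therefore

$$\langle f_tg_s\rangle\le1+4^n .$$

On $F_s$, which occupies a fraction at most $\mu$ of the circle, $-\log g_s=\log V$. Off $F_s$, $-\log g_s\le2n\log(\pi/D_s)$. The boundary of $F_s$ has at most $2N+2$ points. So the set where $0<D_s\le\pi e^{-y}$ occupies a fraction at most $\min\{1,(2N+2)e^{-y}\}$. Integration over $y>0$ yields

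$$-\langle\log g_s\rangle\le\mu\log V+2n\big(1+\log(2N+2)\big).$$

The right side of (2.2) thus obeys the asserted bound.

It remains to replace the functions $g_s$ by models. They are positive, even and continuous, so they are uniform limits of positive even trigonometric polynomials. By the Fejér–Riesz theorem these polynomials are inverse spectra of models. Since $\langle f_t\rangle\le V$, the convergence in (2.2) is uniform in $t$. ■

The orders of the models in this construction grow with $V$. The next result shows that they must, whenever $\mu_m(N)<1$.

**Theorem 4.2**

Let $V\ge m+2$. Every bank of $N$ models of order $r$ has radius at least

$$\tfrac12\log\frac V{m+2}-r\log(8Nr).$$

The single model consisting of white noise of variance $V$ has radius at most $\frac12\log V$.

**Proof**

The second assertion is (2.2) with $g_s=1/V$.

For the first, choose $\omega_1\in[0,\pi]$ at distance at least $\pi/(4Nr)$ from the arguments of all $Nr$ roots of the polynomials $A_s$. This excludes a set of measure at most $\pi/2$. By (2.3) and $|B_s|\le2^r$, every member has $g_s(\omega_1)\ge\kappa/\Sigma_s$, where $\kappa=(8Nr)^{-2r}$. Also $c_s\ge\log\Sigma_s-1$. Lemma 3.1 now gives, for some $s$,

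$$2R\ge\log\Sigma_s-1+p\kappa/\Sigma_s\ge\log(p\kappa).\qquad■$$

### 4.3 Systems with Two Resonances

The combinatorial part of the next proof is classical. It is included for completeness.

**Corollary 4.1**

Let $n=4$ or $5$, let $q\ge2$ be an integer, and let $N=q^2+q+1$. Then

$$\lim_{V\to\infty}\frac{2R_N(V)}{\log V}\ge\frac{q+1}{q^2+q+1},$$

with equality if and only if there is a projective plane of order $q$.

**Proof**

By Theorem 4.1 the limit is $\mu=\mu_2(N)$. If a plane exists, equal weights on its lines give $\mu\le(q+1)/N$.

Now suppose that $\mu\le(q+1)/N$, and note that $(q+1)/N<1/q$. Let $w$ be optimal and put $x_s=\sum_{S\ni s}w_S$. Every $S$ in the support satisfies

$$\mu|S|\ge\sum_{s\in S}x_s=\sum_Tw_T\,\#(S\cap T)\ge1+(|S|-1)w_S , \tag{4.2}$$

where $|S|$ here denotes cardinality. Hence $|S|\ge q+1$, and

$$q+1\le\sum_Sw_S|S|=\sum_sx_s\le N\mu\le q+1 .$$

So $\mu=(q+1)/N$, every $x_s$ equals $\mu$, and every $S$ in the support has $q+1$ elements.

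The indicator vectors of these sets lie in a hyperplane. By Carathéodory's theorem we may take the support to have at most $N$ sets. But (4.2) gives $w_S\le1/N$. There are therefore exactly $N$ sets, each of weight $1/N$, and (4.2) is an equality. Thus any two of them meet in exactly one point. Since $N\binom{q+1}2=\binom N2$, every pair of points lies in exactly one set. The sets are the lines of a projective plane. ■

**Example 4.1**

For second-order systems, $\mu_1(N)=1/N$. The best guaranteed mean square error with $N$ filters is of order $V^{1/N}$.

For fourth-order systems, $\mu_2(2)=1$, so a second filter does not improve the exponent. Three filters give $V^{2/3}$ and seven give $V^{3/7}$. For the bank of seven, divide $[0,\pi]$ into seven equal bands, and let filter $s$ suppress bands $s$, $s+1$ and $s+3$ modulo 7.

There is no plane of order 6 (Bruck and Ryser [1949]), so the exponent for 43 filters exceeds $7/43$. The exponent for 157 filters equals $13/157$ precisely when a plane of order 12 exists. ▲

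## CHAPTER V

## BANKS OF GIVEN ACCURACY

In this chapter the radius $\varepsilon>0$ is fixed, and we determine how the size of the bank depends on the order of its members. The letters $c$, $C$ and $V_0$ denote positive constants that depend only on $n$ and $\varepsilon$.

For $r\ge n$ let $K=\lfloor(r-\nu)/2\rfloor$, so that $K\ge m$. Define

$$\gamma(r)=\min\Big\{\sum_{j=1}^m\frac1{2k_j}:\ k_j\in\{1,2,\dots\},\ \sum_{j=1}^mk_j\le K\Big\},$$

$$\Phi(V,r)=\min(r,\log V)^m\,V^{\gamma(r)} .$$

By convexity the minimum is attained when the $k_j$ sum to $K$ and are as nearly equal as possible. In particular $\gamma(n)=m/2$. We shall use

$$m^2/r\le\gamma(r)\le4m^2/r. \tag{5.1}$$

The left inequality follows from the arithmetic–harmonic mean inequality and $2K\le r$. For the right one, take $k_j=\lfloor K/m\rfloor\ge K/(2m)$ and use $r\le2K+2\le4K$.

### 5.1 The Systems Served by One Model

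Put $\theta_j=\pi j/(m+1)$ for $j=0,\dots,m$. Choose $\beta=\beta(n)$ so small that the discs of radius $2\beta$ about $1,e^{\pm i\theta_1},\dots,e^{\pm i\theta_m}$ are disjoint. For $j\ge1$ let $I_j=[\theta_j-\beta,\theta_j+\beta]\subset(0,\pi)$.

For a model $s$, let $Q_s$ be the set of points of $I_1\times\dots\times I_m$ at which (3.1) holds with $R=\varepsilon$. By Lemma 3.1, every bank of radius at most $\varepsilon$ satisfies

$$\sum_{s\in\mathcal B}|Q_s|\ge(2\beta)^m. \tag{5.2}$$

**Lemma 5.1**

Let $V\ge V_0$, and let $s$ have order $r$. If $r<n$, then $|Q_s|=0$. If $r\ge n$, then $|Q_s|\le C/\Phi(V,r)$.

**Proof**

Assume $|Q_s|>0$. Put $\tau=2\varepsilon/p$ and $E_j=\{\omega\in I_j:g_s(\omega)\le\tau\}$. By (3.1), $c_s\le2\varepsilon$ and $Q_s\subset E_1\times\dots\times E_m$. Thus every $|E_j|$ is positive. If $\nu=1$, we also have $g_s(0)\le\tau$.

Let $C_1=6\varepsilon+9+2/\beta$ and $\kappa=1/(2C_1+2)$. We have $\log(1/\tau)\ge\log V-C$. Take $V_0$ so large that

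$$\log(1/\tau)\ge1+\tfrac12\log V\qquad\text{and}\qquad\kappa\log V\ge n .$$

*Case 1: $r>\kappa\log V$.* Here $r\ge n$. On $E_j$ the integrand of $c_s$ is at least $\frac12\log V$, so $|E_j|\le8\pi\varepsilon/\log V$. By (5.1), $\Phi(V,r)\le e^{4m^2/\kappa}(\log V)^m$. The bound follows.

*Case 2: $r\le\kappa\log V$.* Put $\Lambda=\log(1/\tau)-C_1r$, so that $\Lambda\ge r$. Let $k_j$ be the number of roots of $A_s$ in the disc about $e^{i\theta_j}$. Lemma 3.3(a) gives $k_j\ge1$ for $j\ge1$, and $k_0\ge\nu$. Since $A_s$ is real and the discs are disjoint,

$$2\sum_{j=1}^mk_j+\nu\le r .$$

Hence $r\ge n$ and $\sum_{j\ge1}k_j\le K$. Also $\Lambda/(2k_j)\ge1$ for $j\ge1$, so Lemma 3.3(b) gives

$$\frac1{r|E_j|}\ge e^{\Lambda/(2k_j)}-1\ge\tfrac12e^{\Lambda/(2k_j)} .$$

Multiplying these inequalities yields $|Q_s|\le(2/r)^me^{-\Lambda\gamma(r)}$. By (5.1),

$$\Lambda\gamma(r)\ge\gamma(r)\big(\log V-C-C_1r\big)\ge\gamma(r)\log V-C',$$

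where $C'$ depends only on $n$ and $\varepsilon$. This completes the proof. ■

### 5.2 Construction of a Bank

Each model below is a rounded copy of a true system, with additional notches at its lightly damped modes.

**Lemma 5.2**

For all $V\ge1$ and $r\ge n$, $N_\varepsilon(V,r)\le Cr^mV^{\gamma(r)}$.

**Proof**

Let $k_1,\dots,k_m$ attain $\gamma(r)$. Fix $\eta\in(0,\frac12)$ such that

$$3\eta+20n\,4^{4n}\sqrt\eta\le\varepsilon, \tag{5.3}$$

and put

$$\xi=\eta/r,\qquad \ell_j=\tfrac12\,\xi\,(\eta/2)^{n+1}V^{-1/(2k_j)} .$$

Choose a finite subset $G$ of the disc $|z|\le1-\eta$, symmetric about the real axis. We require every point of that disc to be within $\eta$ of $G$, and every real point to be within $\eta$ of a real point of $G$.

*Step 1: rounding.* Let $t\in M_n(V)$. Round the roots of $A_t$ and $B_t$ as follows, sending real roots to real points and conjugate pairs to conjugate pairs.

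1. Each root $b$ of $B_t$ goes to a point $b'\in G$ with $|b-b'|\le2\eta$.
2. Each root $a$ of $A_t$ with $|a|\le1-\eta$ goes to a point $a'\in G$ with $|a-a'|\le\eta$.
3. Each real root $a$ of $A_t$ with $|a|>1-\eta$ goes to $a'=a/|a|$.
4. The remaining roots of $A_t$ form pairs $|a_j|e^{\pm i\phi_j}$ with $0<\phi_j<\pi$, for $j=1,\dots,l$, where $l\le m$. They go to $e^{\pm i\phi_j'}$, where $\phi_j'\in[0,\pi]$ is a multiple of $\ell_j$ and $|\phi_j-\phi_j'|\le\ell_j$.

No root moves by more than $2\eta$. Let $A'$ and $B'$ be the monic polynomials with the rounded roots.

*Step 2: notches.* Define

$$T_\phi(z)=\Big(1-\frac\xi2\Big)\frac{z-e^{i\phi}}{z-(1-\xi)e^{i\phi}},\qquad T=\prod_{j=1}^l\big(T_{\phi_j'}T_{-\phi_j'}\big)^{k_j-1},\qquad g=\Big|\frac{TA'}{B'}\Big|^2 .$$

The real rational function $TA'/B'$ has degree at most $n+2(K-m)\le r$. As $t$ varies, the number of different functions $g$ is at most

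$$C\prod_{j=1}^m(1+\pi/\ell_j)\le Cr^mV^{\gamma(r)} .$$

From $|\zeta-\rho|^2=(1-\rho)^2+\rho|\zeta-1|^2$ and $|\zeta-1|\le2$ we obtain $|\zeta-\rho|\ge\frac{1+\rho}2|\zeta-1|$. Taking $\rho=1-\xi$ gives the first of the bounds

$$|T_\phi|\le1,\qquad|T_\phi|\le|\zeta-e^{i\phi}|/\xi,\qquad\langle\log|T_\phi|\rangle=\log(1-\xi/2)\ge-\xi .$$

The other two are immediate. Since $T$ has at most $r$ factors,

$$-\langle\log g\rangle\le2r\xi=2\eta. \tag{5.4}$$

*Step 3: inside the notches.* Let $\Omega$ be the set of $\omega$ for which $\zeta$ is within $2\ell_j$ of $e^{i\phi_j'}$ or $e^{-i\phi_j'}$ for some $j\le l$. At such a point

$$|A'|\le2^n\cdot2\ell_j,\qquad|B'|\ge\eta^n,\qquad|T|\le(2\ell_j/\xi)^{k_j-1}.$$

Since $\xi\le1$, it follows that

$$g\le(2/\eta)^{2n}(2\ell_j/\xi)^{2k_j}\le\eta/V .$$

So $\Omega$ contributes at most $\eta$ to $\langle f_tg\rangle$.

*Step 4: outside the notches.* Since $|T|\le1$, the function $f_tg$ is at most the product of the squares of the $2n$ ratios

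$$\frac{|\zeta-b|}{|\zeta-b'|},\qquad\frac{|\zeta-a'|}{|\zeta-a|} .$$

Off $\Omega$, each ratio is at most 4. For rules 1 and 2 this holds because the denominator is at least $\eta$. For rules 3 and 4 put $a^\circ=a/|a|$. Then $|\zeta-a^\circ|\le2|\zeta-a|$ everywhere, and $|\zeta-a'|\le2|\zeta-a^\circ|$ off $\Omega$.

Each ratio is therefore at most $1+\psi_x$, where $x$ is the root in its denominator and

$$\psi_x=\min\{3,\ 2\eta/|\zeta-x|\}.$$

By (2.3), $|\zeta-x|\le\sqrt\eta$ on a fraction at most $\sqrt\eta$ of the circle. Hence $\langle\psi_x\rangle\le5\sqrt\eta$. For $4n$ numbers $y\in[0,3]$ we have $\prod(1+y)\le1+4^{4n}\sum y$. So the complement of $\Omega$ contributes at most $1+20n\,4^{4n}\sqrt\eta$ to $\langle f_tg\rangle$. With Step 3, (5.3) and (5.4), this gives

$$\langle f_tg\rangle-1-\langle\log g\rangle\le\varepsilon .$$

*Step 5: stability.* Some zeros of $TA'$ may lie on the unit circle. Multiply all its zeros by a number slightly less than one. This leaves $\langle\log g\rangle$ unchanged, and it changes $g$ by at most $\varepsilon/V$ uniformly if the number is close enough to one. Each of the finitely many functions $g$ is now the inverse spectrum of a model $s$ of order $r$. By (2.2), $2d(t;s)\le2\varepsilon$ for every $t$ assigned to it. ■

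### 5.3 Size and Order

**Theorem 5.1**

Let $n\ge2$ and $\varepsilon>0$. There are constants $c,C,V_0$, depending only on $n$ and $\varepsilon$, such that for all $V\ge V_0$ and all $r\ge n$

$$c\,\min(r,\log V)^m\,V^{\gamma(r)}\ \le\ N_\varepsilon(V,r)\ \le\ C\,\min(r,\log V)^m\,V^{\gamma(r)} .$$

For $V\ge V_0$, no bank of models of order less than $n$ has radius at most $\varepsilon$.

**Proof**

The lower bound and the last assertion follow from (5.2) and Lemma 5.1. For $r\le\log V$ the upper bound is Lemma 5.2. For $r>\log V$, apply Lemma 5.2 with order $r'=\lfloor\log V\rfloor\ge n$. By (5.1), $V^{\gamma(r')}\le e^{8m^2}$, so at most $C(\log V)^m$ models are used. ■

In particular, a bank of radius at most $\varepsilon$ drawn from $M_n(V)$ has at least $cV^{m/2}$ members, however the set is divided.

**Example 5.1**

For fourth-order systems the least size of a bank has the following orders of magnitude.

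| Order $r$ of the models | 4 | 6 | 8 | 12 | $\ge\log V$ |
|---|---|---|---|---|---|
| Size of the bank | $V$ | $V^{3/4}$ | $V^{1/2}$ | $V^{1/3}$ | $(\log V)^2$ |

▲

The saving remains when each filter is charged for its states.

**Corollary 5.1**

For $V\ge V_0$, among banks of radius at most $\varepsilon$ with members of arbitrary orders $r_s$, the least value of $\sum_sr_s$ lies between $c(\log V)^{m+1}$ and $C(\log V)^{m+1}$.

**Proof**

For the upper bound take $r=\lfloor\log V\rfloor$ in Theorem 5.1.

For the lower bound we claim that $r\,\Phi(V,r)\ge(\log V)^{m+1}/(m+1)!$ for all $r\ge n$. This is clear if $r\ge\log V$. Otherwise (5.1) gives

$$V^{\gamma(r)}\ge e^{(\log V)/r}\ge\frac{((\log V)/r)^{m+1}}{(m+1)!},$$

which proves the claim. By Lemma 5.1, $|Q_s|\le Cr_s(\log V)^{-m-1}$ for every member. Now apply (5.2). ■

The logarithmic law also holds when a stability margin is prescribed instead of a variance.

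**Corollary 5.2**

Replace $M_n(V)$ by the set of systems of order $n$ with $\Sigma_t=1$ and all roots of $A_t$ in $|z|\le1-\delta$. For sufficiently small $\delta$, the least size of a bank of unrestricted order and radius at most $\varepsilon$ lies between $c(\log\frac1\delta)^m$ and $C(\log\frac1\delta)^m$.

**Proof**

This set is contained in $M_n(4^n\delta^{-2n})$, which gives the upper bound.

For the lower bound let $\rho=1-\delta$ and $(\omega_1,\dots,\omega_m)\in[0,\pi]^m$. Take $B_t=z^n$, and let $A_t$ have roots $\rho e^{\pm i\omega_j}$, and also $0$ if $\nu=1$. Then, for every $j$,

$$f_t\ge4^{-n},\qquad f_t\ge4^{-n}P_\rho(\omega-\omega_j)/(2\delta).$$

Suppose $d(t;s)\le\varepsilon$. Jensen's inequality gives $\Gamma_s^t\ge1$, so (2.1) bounds both $|\log\Sigma_s|$ and $\langle f_tg_s\rangle$ by $C$. It follows that $c_s\le C$ and $\langle P_\rho(\cdot-\omega_j)g_s\rangle\le C\delta$.

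Put $v(\theta)=\langle P_\rho(\cdot-\theta)(\log g_s)^-\rangle$. By Jensen's inequality, $v(\omega_j)\ge\log(1/(C\delta))$ for every $j$. But $\langle v\rangle\le c_s+1$. By Markov's inequality, the points $(\omega_1,\dots,\omega_m)$ served by one model lie in a set of volume at most $(C/\log\frac1\delta)^m$. These sets must cover $[0,\pi]^m$. ■

## CHAPTER VI

## SUGGESTIONS FOR FURTHER RESEARCH

### 6.1 Several Outputs

The logarithmic law fails with two outputs. Let $(e_k)$ be unit white noise in $\mathbb R^2$, and let

$$z_k=e_k+Xe_{k-1},\qquad X=\begin{pmatrix}0&b\\0&0\end{pmatrix},\qquad b^2\le V-2 .$$

This system has one state, unit innovation covariance, and total output variance at most $V$. A model whose residual is $z_k+Yz_{k-1}+\cdots$ has residual covariance $\Gamma\ge I+(X+Y)(X+Y)^T$. The matrix form of (2.1) then gives

$$2d\ge\log\det\Gamma\ge\log\big(1+(b+Y_{12})^2\big).$$

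One model therefore serves only a bounded interval of values of $b$. At least $c\sqrt V$ models are needed, whatever their order. The exact exponent for multivariable systems remains to be found.

### 6.2 Small Radius

The constants in Theorem 5.1 depend on $\varepsilon$, and we have not tried to optimize them. It would be useful to know the size of the bank jointly in $\varepsilon$ and $V$.

### 6.3 Order Proportional to $\log V$

For a fixed number of models, Theorems 4.1 and 4.2 give the coefficient of $\frac12\log V$ in the radius as $\mu_m(N)$ for unrestricted order and as 1 for bounded order. We do not know the coefficient when $r/\log V$ tends to a positive limit. The transitions between bands should then have a cost of their own, so the arrangement of the bands along the frequency axis may matter as well as their incidence pattern.
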